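# A Short Proof of the Coarse Quantization Guarantee for Similarity Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (NIPS 2017) state that, for data drawn from a $K$-subspace mixture, searching only the cluster with the closest center returns an almost nearest neighbor. We give a short proof of their bound, with slightly better constants, by applying Hoeffding's inequality directly to squared distances from the query. When the centers are the component means, this gives the bound for every sample size, dimension and confidence level. When the centers are sample means, the same argument produces one additional term, which comes from unequal cluster sizes. An example shows that the published inequality is false without this term. The term can be dropped if the clusters have equal sizes or contain at least $2\sqrt K$ points each.

## 1 Introduction

Many similarity search systems avoid scanning a whole database by means of *coarse quantization* [9]. The data are divided into clusters, each represented by a center. A query $q\in\mathbb R^d$ is sent to the cluster with the closest center, and the closest point $x_q^{VQ}$ of that cluster is returned. The true nearest neighbor $x_q^*$ may lie elsewhere, and the loss is

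$$\Delta=\|q-x_q^{VQ}\|^2-\|q-x_q^*\|^2\ \ge 0,$$

where $\|\cdot\|$ is the Euclidean norm.

The main theorem of Wu et al. [11, Theorem 1] concerns $n$ correctly clustered samples from a mixture whose residuals are independent across $K$ subspaces. It asserts that, with probability at least $1-\delta$,

$$\Delta\le 8b\sqrt{\frac{dr^2}{2K}\log\frac{4n}{\delta}}+4r^2\sqrt{\frac{d^2}{2K}\log\frac{2n}{\delta}}. \tag{1}$$

Here $b$ is the distance from $q$ to the farthest sample, and $r$ bounds the coordinates of the residuals. Section 2 gives the precise model.

### 1.1 Motivation of the Proof

The argument in [11] expands the loss into ten terms involving true centers, estimated centers and residuals. It regroups these terms and controls them with two tail bounds, one for inner products and one for squared norms.

The expansion can be avoided. For a sample $x$ from a component with mean $\mu$, the squared distance $\|q-x\|^2$ is already a sum of $K$ independent bounded terms. Its expectation is $\|q-\mu\|^2+\sigma^2$, with the same $\sigma^2$ for every component. Choosing the closest mean therefore minimizes the expected squared distance, so the loss is at most two deviations from expectation. For sample means we add one observation: the closest point of a cluster does at least as well as the average point.

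### 1.2 Related Works

We know of no argument for (1) other than the one in [11]. The model and the plan of combining concentration with a union bound come from that paper.

**Query Routing.** Bruch [3, Chapter 7] surveys clustering-based search. Gottesbüren et al. [6] and Bruch et al. [4] design alternatives to routing by a single center. They study other algorithms and other guarantees.

**Distance Concentration.** The concentration of squared distances in high dimension is a standard tool. It appears, for example, in the work of Arora and Kannan [2] on Gaussian mixtures and of Hall et al. [7] on classification. Our main proof is an application of this idea.

**Bias of Sample Means.** In high-dimensional classification it is known that the squared distance to a sample mean is inflated by the total variance divided by the sample size. Chan and Hall [5] and Aoshima and Yata [1] correct for this bias. The additional term below is the same effect.

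**Symmetrization.** A supplementary result, Theorem 2, uses conditioning on the absolute values of symmetric variables, as in Efron [10]. It also uses Hoeffding's convexity argument for averages of dependent sums [8, Section 5].

### 1.3 Contributions

Our main contribution is the proof in Appendix A, whose only external ingredient is Hoeffding's inequality. It (a) replaces the expansion of the loss by one lower bound and one upper bound on a distance; (b) covers both component means and sample means; and (c) accounts in one line for the dependence of $b$ on the sample.

The statement in [11] admits several readings, and (1) is not true under all of them. Appendices B and C settle the remaining readings. The main proof uses neither appendix.

## 2 Methodology

**Model.** Write $v^{(1)},\dots,v^{(K)}$ for the $K$ blocks of $d/K$ coordinates of $v\in\mathbb R^d$. In the *$K$-subspace mixture model*, a sample has the form $\mathbf R(\mu+Y)$. Here $\mathbf R$ is a fixed rotation, $\mu$ is the mean of the sample's component, and the residual $Y$ has mean zero and independent blocks. The $n$ residuals are independent copies of $Y$, and are independent of the component labels and the query. We set $\sigma^2=\mathbb E\|Y\|^2$.

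Rotations preserve distances, so we take $\mathbf R=\mathbf I$ and measure residual coordinates in this basis. We condition on $q$ and on the labels. Our upper bounds hold for every value of these, and hence also unconditionally.

**Clusters.** Correct clustering means that the clusters are the nonempty groups of samples sharing a label. A cluster $C$ has component mean $\mu_C$, and its sample mean and variance are

$$c_C=\frac1{|C|}\sum_{x\in C}x,\qquad V_C=\frac1{|C|}\sum_{x\in C}\|x-c_C\|^2 .$$

We use the usual identities

$$\frac1{|C|}\sum_{x\in C}\|q-x\|^2=\|q-c_C\|^2+V_C, \tag{2}$$

$$\mathbb E\|c_C-\mu_C\|^2=\frac{\sigma^2}{|C|},\qquad \mathbb E V_C=\sigma^2-\frac{\sigma^2}{|C|}.$$

Throughout, $A$ is the cluster containing $x_q^*$ and $B$ is the cluster that is searched. Ties are broken arbitrarily, $\delta\in(0,1)$, and $b=\max_x\|q-x\|$.

**Readings of the Statement.** The center of $C$ can mean $\mu_C$, or it can mean the estimate $c_C$, which the proof in [11] uses for routing. Likewise, $r$ can be a *support bound*, meaning $\|Y\|_\infty\le r$ almost surely, as in the lemmas of [11]. Or it can be the *observed maximum* of $\|x-\text{center}(x)\|_\infty$ over the samples, as in the text following their theorem. Our results on (1) are as follows.

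| | $r$ a support bound | $r$ the observed maximum |
|---|---|---|
| Component means | True (Theorem 1) | False (Proposition 1) |
| Sample means | False in general, true under (S) (Proposition 1, Theorem 1) | False in general, true under (S) (Proposition 1, Theorem 2) |

The size condition in the table is:

> **(S)** All clusters have the same size, or every cluster has at least $2\sqrt K$ points.

For the values $K\le32$ used in the experiments of [11], twelve points per cluster suffice.

## 3 Analysis

We first state the guarantee, then a version for observed residuals, and finally the limits of both.

### 3.1 Coarse Quantization

**Theorem 1.** *Consider $n$ correctly clustered samples from a $K$-subspace mixture with $\|Y\|_\infty\le r$, and an independent query. With probability at least $1-\delta$,*

$$\Delta\le\left(8br\sqrt d+3dr^2\right)\sqrt{\frac{\log(3n/\delta)}{2K}}+\beta, \tag{3}$$

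*where $\beta=0$ if the centers are the component means, and*

$$\beta=\sigma^2\max\left\{\frac1{|A|}-\frac1{|B|},\,0\right\}$$

*if they are the sample means. Inequality (3) implies (1) for component means, and also for sample means under (S).*

The proof is in Appendix A.

### 3.2 Observed Residuals

With sample means as centers, $r$ can be read off the data. The distribution of $Y$ then need not be bounded.

**Theorem 2.** *Let the centers be the sample means, and let $r=\max_C\max_{x\in C}\|x-c_C\|_\infty$. With probability at least $1-\delta$,*

$$\Delta\le 8b\sqrt{\frac{dr^2}{2K}\log\frac{4n}{\delta}}+2dr^2\sqrt{\frac{\log(2n/\delta)}{K}}+\frac{dr^2}{|A|}\,\mathbb 1\{|A|<|B|\}.$$

*Under (S), this implies (1).*

The proof is in Appendix B.

### 3.3 Necessity of the Conditions

**Proposition 1.** *Fix $\delta,\theta\in(0,1)$ and let $K=d\to\infty$.*

*(a) Let the centers be the sample means. Let two cluster sizes $n_1<n_2$, with $n=n_1+n_2$, satisfy $(1/n_1-1/n_2)\sqrt{d/\log n}\to\infty$. There are mixtures for which, with probability tending to one,*

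$$\Delta=\theta\sigma^2(1/n_1-1/n_2)$$

*and (1) fails under both meanings of $r$.*

*(b) Let the centers be the component means and let $r$ be the observed maximum. There are mixtures with two singleton clusters for which (1) fails with probability tending to one.*

The examples are in Appendix C. Since $\theta$ is arbitrary, part (a) shows that the coefficient of $\beta$ in (3) cannot be lowered. Taking $n_2=2n_1$ shows that the threshold in (S) is optimal up to a factor of order $\sqrt{\log K}$.

The failure persists with random labels. Three samples from two equally likely components give $(n_1,n_2)=(1,2)$ with probability $3/8$, which contradicts (1) for $\delta=1/4$ and large $d$.

## 4 Conclusions

The coarse quantization guarantee follows from the concentration of squared distances to the query, because the closest component mean minimizes their expectation. Estimating the means favors larger clusters. This adds an unavoidable term to the loss, which the published bound absorbs once each cluster has $2\sqrt K$ points.

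## References

[1] M. Aoshima and K. Yata. A distance-based, misclassification rate adjusted classifier for multiclass, high-dimensional data. *Annals of the Institute of Statistical Mathematics*, 66:983–1010, 2014.

[2] S. Arora and R. Kannan. Learning mixtures of arbitrary Gaussians. In *STOC*, 2001.

[3] S. Bruch. *Foundations of Vector Retrieval*. Springer, 2024. arXiv:2401.09350.

[4] S. Bruch, A. Krishnan, and F. M. Nardini. Optimistic query routing in clustering-based approximate maximum inner product search. In *NeurIPS*, 2025. arXiv:2405.12207.

[5] Y.-B. Chan and P. Hall. Scale adjustments for classifiers in high-dimensional, low sample size settings. *Biometrika*, 96:469–478, 2009.

[6] L. Gottesbüren, L. Dhulipala, R. Jayaram, and J. Łącki. Unleashing graph partitioning for large-scale nearest neighbor search. arXiv:2403.01797, 2024.

[7] P. Hall, J. S. Marron, and A. Neeman. Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society B*, 67:427–444, 2005.

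[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[9] H. Jégou, M. Douze, and C. Schmid. Product quantization for nearest neighbor search. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 33:117–128, 2011.

[10] B. Efron. Student's t-test under symmetry conditions. *Journal of the American Statistical Association*, 64:1278–1302, 1969.

[11] X. Wu, R. Guo, A. T. Suresh, S. Kumar, D. Holtmann-Rice, D. Simcha, and F. X. Yu. Multiscale quantization for fast similarity search. In *NIPS*, 2017.

## Appendix A Proof of Theorem 1

We use Hoeffding's inequality [8, Theorem 2]: if $S$ is a sum of independent variables lying in intervals of lengths $w_1,\dots,w_K$, then for $t>0$ each of the events $S-\mathbb ES>t$ and $S-\mathbb ES<-t$ has probability at most $\exp(-2t^2/\sum_k w_k^2)$.

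If $r=0$ then $\Delta=0$, so assume $r>0$. Put

$$h=r\sqrt d,\qquad \varepsilon=\sqrt{\frac{\log(3n/\delta)}{2K}},\qquad t(a)=\varepsilon h(4a+h).$$

In this notation, (3) reads $\Delta\le2t(b)+t(0)+\beta$.

**Lemma 1.** *Let $v$ be fixed, and let $Z$ have mean zero and independent blocks of norm at most $h/\sqrt K$. Then each of the two inequalities*

$$-t(\|v\|)\ \le\ \|v-Z\|^2-\|v\|^2-\mathbb E\|Z\|^2\ \le\ t(\|v\|)$$

*fails with probability at most $\delta/(3n)$.*

*Proof.* The sum $\|v-Z\|^2=\sum_k\|v^{(k)}-Z^{(k)}\|^2$ has mean $\|v\|^2+\mathbb E\|Z\|^2$. Its $k$-th term is a constant plus $\|Z^{(k)}\|^2-2v^{(k)}\cdot Z^{(k)}$, so it lies in an interval of length $w_k=4h\|v^{(k)}\|/\sqrt K+h^2/K$. The triangle inequality gives $(\sum_kw_k^2)^{1/2}\le h(4\|v\|+h)/\sqrt K$. Hoeffding's bound is therefore at most $e^{-2K\varepsilon^2}=\delta/(3n)$. $\square$

*Proof of Theorem 1.* Write $a_C=\|q-\mu_C\|$ and $a=a_A$. We use one tail bound for each sample and at most two for each cluster. Each fails with probability at most $\delta/(3n)$, so all hold together with probability at least $1-\delta$.

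**The nearest neighbor.** By Lemma 1, every sample $x$, in its cluster $C$, satisfies $\|q-x\|^2\ge a_C^2+\sigma^2-t(a_C)$. In particular,

$$\|q-x_q^*\|^2\ge a^2+\sigma^2-t(a). \tag{4}$$

**The returned point.** We claim that

$$\|q-x_q^{VQ}\|^2\le a^2+\sigma^2+t(a)+t(0)+\beta. \tag{5}$$

For component means, Lemma 1 gives $\|q-x\|^2\le a_C^2+\sigma^2+t(a_C)$ for the first sample $x$ of each cluster $C$. Taking $C=B$ and using $a_B\le a$ proves (5).

For sample means, every cluster satisfies

$$\|q-c_C\|^2\le a_C^2+\frac{\sigma^2}{|C|}+t(a_C),\qquad V_C\le\sigma^2-\frac{\sigma^2}{|C|}+t(0).$$

The first bound is Lemma 1 with $Z=c_C-\mu_C$. The second is Hoeffding's inequality, since $V_C$ is the sum of $K$ independent block variances, each in $[0,h^2/K]$. A minimum is at most an average, so (2) and the choice of $B$ give

$$\|q-x_q^{VQ}\|^2\le\|q-c_B\|^2+V_B\le\|q-c_A\|^2+V_B. \tag{6}$$

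Substituting the two bounds proves (5).

**The loss.** If $a\le b$, subtracting (4) from (5) gives $\Delta\le2t(b)+t(0)+\beta$. If $a>b$, then (4) alone gives

$$\Delta\le b^2-\|q-x_q^*\|^2\le\frac ba\left(a^2-\|q-x_q^*\|^2\right)\le\frac ba\,t(a)\le t(b).$$

This proves (3).

**Comparison with (1).** The term containing $b$ is no larger in (3) than in (1). It therefore suffices that

$$\beta\le\frac{dr^2}{\sqrt{2K}}\,g(n/\delta),\qquad\text{where } g(u)=4\sqrt{\log 2u}-3\sqrt{\log3u}.$$

The function $g$ is increasing on $[1,\infty)$, with $g(1)>0$ and $g(3)>0.9$. This settles the case $\beta=0$. If $\beta>0$, then $|A|<|B|$, so $n\ge3$, and (S) gives $\beta\le dr^2/(2\sqrt K)<0.9\,dr^2/\sqrt{2K}$. $\square$

## Appendix B Observed Residuals

The quantity $h=r\sqrt d$ is now random, so we need a tail bound that allows a random scale.

**Lemma 2.** *For $j=1,\dots,N$, let $S_j=\sum_k\xi_{jk}$ be a sum of independent symmetric variables. Different sums may be dependent. Let $M\ge0$ be any random variable with $M^2\ge\sum_k\xi_{jk}^2$ for all $j$. For $p\in(0,1)$, with probability at least $1-p$,*

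$$\Big|\frac1N\sum_jS_j\Big|\le M\sqrt{2\log(2/p)}.$$

*Proof.* Put $\lambda=\sqrt{2\log(2/p)}$ and $T_j=S_j/(\sum_k\xi_{jk}^2)^{1/2}$, with $0/0=0$. For fixed $j$, given the absolute values of the $\xi_{jk}$, their signs are independent and uniform. Since $\cosh u\le e^{u^2/2}$, we get $\mathbb E\cosh(\lambda T_j)\le e^{\lambda^2/2}$. By convexity, the same bound holds for $T=\frac1N\sum_j|T_j|$. Markov's inequality gives $\Pr(T>\lambda)\le e^{\lambda^2/2}/\cosh(\lambda^2)\le p$. Finally, $|\frac1N\sum_jS_j|\le MT$. $\square$

*Proof of Theorem 2.* The deterministic relations (6) and (2) give

$$\Delta\le\frac1{|A|}\sum_{x'\in A}\left(\|q-x'\|^2-\|q-x_q^*\|^2\right)+(V_B-V_A). \tag{7}$$

**The first term.** For two samples $x,x'$ of one cluster, $\|q-x'\|^2-\|q-x\|^2$ is the sum of the independent symmetric variables

$$\xi_k=(x-x')^{(k)}\cdot(2q-x-x')^{(k)}.$$

Since $\|(x-x')^{(k)}\|\le2h/\sqrt K$ and $\|2q-x-x'\|\le2b$, we may take $M=4hb/\sqrt K$. For each sample $x$, apply Lemma 2 to the average over $x'$ in its cluster, with $p=\delta/(2n)$. Except with probability $\delta/2$, the first term of (7) is at most

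$$4hb\sqrt{\frac{2\log(4n/\delta)}K}=8b\sqrt{\frac{dr^2}{2K}\log\frac{4n}\delta}.$$

**The second term.** Fix distinct clusters $C,C'$ and let $s=\min(|C|,|C'|)$. For $s$-element subsets $I\subseteq C$ and $J\subseteq C'$, the variances $V_I$ and $V_J$ split over the blocks. Their $k$-th terms are independent and identically distributed. Both lie in $[0,h^2/K]$, because a variance is at most the mean squared distance to any point, here the cluster's center. Thus $V_J-V_I$ satisfies the assumptions of Lemma 2 with $M=h^2/\sqrt K$.

Let $\overline V_C$ be the average of $V_I$ over the $s$-element subsets of $C$. Apply Lemma 2 to the average over $(I,J)$, with $p=\delta/n^2$, for each of the at most $n^2/2$ pairs of clusters. Except with probability $\delta/2$, every pair satisfies

$$|\overline V_{C'}-\overline V_C|\le h^2\sqrt{\frac{2\log(2n^2/\delta)}K}\le2h^2\sqrt{\frac{\log(2n/\delta)}K}.$$

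For $|I|\ge2$, the variance $V_I$ equals $1-1/|I|$ times the average of $\frac12\|x-x'\|^2$ over pairs of distinct samples in $I$. For $|I|=1$ it is zero. Hence $(1-1/s)V_C\le\overline V_C\le V_C$, with $\overline V_C=V_C$ when $|C|=s$. Since $V_B\le h^2$, we obtain

$$V_B-V_A\le2h^2\sqrt{\frac{\log(2n/\delta)}K}+\frac{h^2}{|A|}\,\mathbb 1\{|A|<|B|\},$$

which also holds trivially if $A=B$. Substitution in (7) proves the stated bound.

Under (S), the last term is at most $h^2/(2\sqrt K)$. The second term of (1) equals $2\sqrt2\,h^2\sqrt{\log(2n/\delta)/K}$, and $(2\sqrt2-2)\sqrt{\log2}>1/2$. So (1) follows. $\square$

## Appendix C Proof of Proposition 1

*Proof.* (a) Let the first coordinate of $Y$ be zero and the others be independent uniform signs. Then $\sigma^2=d-1$. The support bound is $r=1$, and the observed maximum is at most $2$. Put $\gamma=\sigma^2(1/n_1-1/n_2)$ and choose

$$q=0,\qquad\mu_1=3\sigma e_1,\qquad\mu_2=-\sqrt{9\sigma^2+\theta\gamma}\;e_1,$$

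where $e_1$ is the first coordinate vector. Each sample is within $2\sigma$ of its own sample mean and at least $6\sigma$ from the other. The correct clustering therefore also agrees with assignment to the closest center.

Every point of cluster 1 is at squared distance $10\sigma^2$ from $q$, and every point of cluster 2 is at squared distance $10\sigma^2+\theta\gamma$. Thus $b^2\le11d$, and the right side of (1) is $O(\sqrt{d\log n})=o(\gamma)$.

The difference $\|q-c_1\|^2-\|q-c_2\|^2$ has mean $(1-\theta)\gamma$. It is a constant plus $d-1$ independent terms in $[-1,1]$, so its variance is at most $d=o(\gamma^2)$. By Chebyshev's inequality, it is positive with probability tending to one. In that event cluster 2 is searched and $\Delta=\theta\gamma$, which violates (1) for large $d$.

(b) Let the coordinates of $Y$ be independent, equal to $1$ with probability $1-d^{-2}$ and to $1-d^2$ otherwise. They have mean zero. Let $\mathbf 1$ be the all-ones vector, and take $q=0$, $\mu_1=-3\cdot\mathbf 1$ and $\mu_2=2\cdot\mathbf 1$, with one sample from each component.

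With probability at least $1-2/d$, both residuals equal $\mathbf 1$, so the samples are $-2\cdot\mathbf 1$ and $3\cdot\mathbf 1$. Cluster 2 is searched, and $\Delta=5d$. The observed maximum is $r=1$ and $b=3\sqrt d$, so the right side of (1) is $O(\sqrt d)$. $\square$

Example (a) also locates a gap in [11, Appendix B]. Step (c) there bounds $\|c_1-\mu_1\|^2-\|c_2-\mu_2\|^2$ by the fluctuations of the squared residual norms. In the example those norms are constant, while the difference has mean $\gamma>0$.
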